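\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Act}{\mathcal{A}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title[Phase Transitions of Rank-Constrained SOCP]{The Phase Transitions of Rank-Constrained\\ Second Order Cone Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dai and Lim introduced rank-constrained hyperbolic programming (HP) and showed that SOCP with $k$ cones is NP-hard when the rank bound is $k$ plus a constant. We determine the complexity for every rank bound $0<r<2k$. Let $\kappa=\min(r,2k-r)$ and let $L$ be the input length. We show (i) that in time $L^{O(\kappa)}$ one can either solve the problem exactly or establish that the rank constraint may be dropped, (ii) that this exponent is optimal up to a constant factor under the Exponential Time Hypothesis, and (iii) that feasibility is $\exists\R$-complete once $\kappa\ge k^\epsilon$. Parallel results hold for QCQP. Thus, for fixed $\ell$, requiring that \emph{some} $\ell$ out of arbitrarily many convex quadratic constraints be active costs only polynomial time, although requiring one \emph{prescribed} constraint to be active is NP-hard. The algorithm extends to every HP whose polynomial is a product of polynomials in boundedly many quadratics, whereas a single cubic factor makes the problem $\exists\R$-hard. We also bound the low Betti numbers of the rank-constrained feasible sets by a polynomial.
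\end{abstract}

\maketitle

\section{Introduction}
This paper is about the complexity of rank constraints in hyperbolic programming (HP). We concentrate on two cases: second order cone programming (SOCP) and convex quadratically constrained quadratic programming (QCQP).

Rank-constrained HP was introduced by Dai and Lim \cite{DL}. For semidefinite programming (SDP) with $m$ linear constraints they found a phase transition. Rank bounds below $(1-\epsilon)\sqrt{2m}$ are NP-hard, while rank bounds above $\sqrt{2m}$ can always be met by rank reduction \cite{Bar95,Pat}. In an SOCP with $k$ cones the rank lies between $0$ and $2k$, and they proved NP-hardness for the bound $k+s$, with $s\ge0$ constant. In a QCQP with $k$ constraints the rank lies between $k+1$ and $2k+1$, and they proved the same for $s\ge1$. We ask whether these two problems also have phase transitions, and where.

The interesting range is at the top. Lowering the rank of a QCQP by $\ell$ from its maximum means asking that at least $\ell$ constraints be active. The rank reduction theorems of \cite{DL} provide such a point when the number of variables exceeds roughly $\ell$ times the size of the largest cone. They say nothing about an intersection of ellipsoids, where such a point need not exist. Trying all sets of $\ell$ constraints does not help either, since each resulting subproblem is NP-hard, even for $\ell=1$.

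We show that the problem is nevertheless tractable for every fixed $\ell$, with no restriction on the number of variables or constraints. For SOCP with rank bound $r$, put $\kappa=\min(r,2k-r)$; for QCQP, put $\kappa=2k+1-r$. On inputs of length $L$, our algorithm takes $L^{O(\kappa)}$ bit operations. It either solves the problem or establishes that the convex relaxation solves it. If a rational solution of the relaxation is supplied, then the problem is solved outright. We assume no constraint qualification, genericity, or boundedness. The Exponential Time Hypothesis (ETH) gives a matching lower bound $L^{\Omega(\kappa)}$. So SOCP has two phase transitions, at $r=O(1)$ and at $r=2k-O(1)$, and QCQP has only the second.

The algorithm applies more generally when the hyperbolic polynomial is a product of factors, each a polynomial in a bounded number of quadratics. Bounded degree of the factors is not enough: one cubic factor makes the problem $\exists\R$-hard at both ends of the range. Finally, we prove a topological counterpart of the algorithm. In an SOCP or QCQP with $n$ variables, the feasible points whose rank is at least $\ell$ below the maximum form a set whose $i$th Betti number is $(nk)^{O(\ell+i)}$.

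\subsection{Further related works}
The closest work is that of Ito and Louren\c{c}o \cite{IL}. They call the requirement that at least $\ell$ convex quadratic inequalities be tight a vanishing quadratic constraint, write it as a rank constraint on a product of second order cones, and apply a projected gradient method that converges to critical points. One of their examples is to find a point in an intersection of ellipsoids that lies on at least $\ell$ of the boundaries. We know of no earlier polynomial bound for this problem with fixed $\ell$.

Systems with a fixed \emph{total} number of quadratic constraints are tractable by work of Barvinok \cite{Bar93}, Grigoriev and Pasechnik \cite{GP}, and Bienstock \cite{Bie}. Our Lemma \ref{lem:test} is a parametric form of the method in \cite{GP}, and the low-rank end of our result is a routine consequence of that method. Bienstock and Michalka \cite{BM} allow many linear constraints together with a few ball constraints, assuming that only polynomially many faces of the polyhedron meet the intersection of the balls. We need no such assumption, because few constraints are active at any feasible point that is better than the rank-constrained optimum.

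On the side of hardness, rank-constrained optimization over matrices is known to be $\exists\R$-hard \cite{BCP}. Our cubic belongs to the family with which Saunderson \cite{Sau} proved that testing hyperbolicity is coNP-hard; see \cite{BDJ} for $\forall\R$-completeness in degree four. On the side of topology, Basu \cite{Bas} combined Barvinok's bound \cite{Bar97} with the Mayer--Vietoris inequalities to control the \emph{top} Betti numbers of a set defined by many quadratic inequalities. We use the same two tools, but for our sets it is the \emph{low} Betti numbers that are small.

\section{Rank-Constrained SOCP and QCQP}
A rank-constrained SOCP is a problem
\begin{equation}\label{eq:socp}
\begin{split}
\underset{x\in\R^n}{\textrm{minimize}}\hspace{2mm} & c^Tx\\
\textrm{subject to}\hspace{2mm} & \|A_ix+b_i\|\le c_i^Tx+d_i,\quad i=1,\dots,k;\\
& Fx=g;\\
& \rank(x)\le r.
\end{split}
\end{equation}
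As in \cite{DL}, the rank is a sum over the cones. A cone contributes $2$ if its inequality is strict, $1$ if the two sides are equal and nonzero, and $0$ if both sides vanish. A rank-constrained QCQP is a problem
\begin{equation}\label{eq:qcqp}
\begin{split}
\underset{x\in\R^n}{\textrm{minimize}}\hspace{2mm} & x^TQ_0x+c_0^Tx\\
\textrm{subject to}\hspace{2mm} & x^TQ_ix+c_i^Tx+d_i\le0,\quad i=1,\dots,k;\\
& Fx=g;\\
& \rank(x)\le r,
\end{split}
\end{equation}
with all $Q_i$ positive semidefinite. Here, again as in \cite{DL}, $\rank(x)$ is $2k+1$ minus the number of active quadratic constraints. The \emph{relaxation} of either problem is obtained by deleting the rank constraint. We set
\begin{equation}\label{eq:kappa}
\kappa=\begin{cases}\min(r,2k-r)&\text{for \eqref{eq:socp}, where }0\le r\le 2k,\\
2k+1-r&\text{for \eqref{eq:qcqp}, where }k+1\le r\le 2k+1.\end{cases}
\end{equation}

\subsection{Examples of rank constraints}
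Two examples explain the form that our results take.

\begin{example}
Given $a\in\mathbb{Z}^n$, consider the constraints
\[
a^Tx=0,\qquad -1\le x_i\le1\quad(i=1,\dots,n),\qquad \|x\|^2\le n.
\]
The origin is feasible. The last constraint can be active if and only if $a^Tx=0$ for some $x\in\{-1,1\}^n$, which is the Partition problem. So prescribing even one active constraint is NP-hard.
\end{example}

\begin{example}
Take any SOCP and add $\ell$ copies of the cone constraint $\|1\|\le1$. If there are now $k$ cones, the bound $\rank(x)\le2k-\ell$ holds at every feasible point. Thus the high-rank problem contains ordinary SOCP, and the natural question is how much the rank constraint costs beyond solving the relaxation.
\end{example}

\subsection{Model of computation}
All data are rational, and time is counted in bit operations. Polynomials are given by listing all coefficients up to their total degree, and $L$ is the input length. To \emph{solve} a minimization problem means to compute its infimum, as a real algebraic number or $\pm\infty$, and to decide whether it is attained. The infimum of an infeasible problem is $+\infty$. A \emph{quadratic map} is a polynomial map whose components have degree at most two.

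We use quantifier elimination over $\R$ in the following form; see \cite{Ren} or \cite[Theorem 14.16]{BPR}.

\begin{theorem}\label{thm:qe}
Consider prenex formulas in which one quantifier block has $\nu\ge1$ variables and the number of all other variables, free or bound, is $O(1)$. If such a formula involves $m$ polynomials of degree at most $D$, with $m,D\ge2$, then an equivalent quantifier-free formula can be computed in time $(mD)^{O(\nu)}$ times a polynomial in its length. Formulas with a bounded number of variables are therefore handled in polynomial time.
\end{theorem}

\section{Activity-Constrained Problems}
In this section, we minimize a convex quadratic over those points of a convex set at which many of the defining inequalities are active. Section \ref{sec:hp} puts rank constraints in this form.

\begin{definition}
A \emph{convex system of width $w$} consists of quadratic maps $\Psi_1,\dots,\Psi_k:\R^n\to\R^w$ and inequalities $\sigma_1\ge0,\dots,\sigma_N\ge0$, partitioned into $k$ blocks, such that
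\begin{enumerate}
\item each $\sigma_j$ in block $i$ is given as a polynomial in the components of $\Psi_i$;
\item the solution set $C_i$ of the inequalities in block $i$ is convex.
\end{enumerate}
\end{definition}

The individual $\sigma_j$ need not be concave. For $I\subseteq[k]=\{1,\dots,k\}$, write $\Psi_I=(\Psi_i)_{i\in I}$ and $C_I=\bigcap_{i\in I}C_i$, with $C_\emptyset=\R^n$. Put $C=C_{[k]}$ and
\[
\Act(x)=\{j:\sigma_j(x)=0\},\qquad Z_\ell=\{x\in C:|\Act(x)|\ge\ell\}.
\]
The set $Z_\ell$ is closed. Throughout, $f$ is a convex polynomial of degree at most two, and $h\ge0$ is a strictly convex quadratic used to break ties, such as $\|x-x_0\|^2$.

\begin{theorem}\label{thm:main}
Let a convex system of width $w$, the polynomials $f$ and $h$, and an integer $1\le\ell\le N$ be given. There is an algorithm that in time $L^{O(w\ell)}$ does one of the following.
\begin{enumerate}
\item[(a)] It solves the problem of minimizing $f$ on $Z_\ell$.
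\item[(b)] It reports, correctly, that $\inf_{Z_\ell}f=\inf_Cf$ and that, if $f$ has minimizers on $C$, the one with least $h$ lies in $Z_\ell$.
\end{enumerate}
In case \textup{(a)}, if $w$ and $\ell$ are fixed and the infimum is attained, then the coordinates of an optimal solution can be computed exactly in polynomial time.
\end{theorem}

We first describe the idea. A quadratic map with few components has a low-dimensional \emph{test set} that meets every isolated compact piece of every fiber. Suppose that the activity constraint raises the optimal value. Then an optimal point of $Z_\ell$ is a limit of better points of $C$, and at each better point fewer than $\ell$ inequalities are active. This lets us move each better point into a test set without leaving $C$ and without changing the objective or $\ell$ chosen inequalities. In the limit we obtain an optimal point in a test set, no matter how many inequalities are active there. Quantifier elimination then finds it.

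\subsection{Test sets}
The diagonal perturbation and the enumeration of minors in the next proof are due to Grigoriev and Pasechnik \cite{GP}. We need one test set that serves all fibers at once.

\begin{lemma}\label{lem:test}
Let $\Psi:\R^n\to\R^s$ be a quadratic map. In time $L^{O(s)}$ one can compute at most $(n+1)^s$ polynomial maps $X:\R^{2s+2}\to\R^n$ of degree $O(n)$ with the following property. Let $\Gamma(\Psi)$ be the union of the closures of their images. For every $v\in\R^s$, the set $\Gamma(\Psi)$ meets every nonempty compact set $K$ that is a relatively open subset of $\Psi^{-1}(v)$.
\end{lemma}

\begin{proof}
Write the components of $\Psi$ as $q_j(x)=x^TH_jx+2l_j^Tx+q_j(0)$ with $H_j$ symmetric. Put $H_0=0$ and $\Delta=\diag(1,2,\dots,n)$. For $\lambda\in\R^s$, with $\lambda_0=1$, let
\[
M(\lambda,\epsilon)=\sum_{j=0}^s\lambda_j(H_j+\epsilon\Delta^j),\qquad l(\lambda)=\sum_{j=1}^s\lambda_jl_j.
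\]
For $P\subseteq[n]$ with $|P|\le s$, let $R=[n]\setminus P$ and define $x=X_P(\lambda,\epsilon,u,y)$ by
\[
x_P=y,\qquad x_R=-u\,\adj(M_{RR})\,(l_R+M_{RP}\,y).
\]
Here $u\in\R$ and $y\in\R^P$, and we add unused variables to reach $2s+2$. These maps have degree $O(n)$ and can be computed by interpolation in the stated time.

We claim that for all but finitely many $\epsilon$, the matrix $M(\lambda,\epsilon)$ has nullity at most $s$ for every $\lambda$. Consider the set of $t\in\mathbb{C}$ for which $\sum_{j=0}^s\lambda_j(tH_j+\Delta^j)$ has nullity greater than $s$ for some point $[\lambda_0:\dots:\lambda_s]$ of complex projective space. It is the projection of a closed subvariety of $\mathbb{C}\times\mathbb{P}^s$, so it is Zariski closed. It does not contain $0$, since a nonzero polynomial of degree at most $s$ vanishes at no more than $s$ of the numbers $1,\dots,n$. Hence it is finite, and the claim follows with $t=1/\epsilon$.

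Now let $v$ and $K$ be given. As $\Psi^{-1}(v)\setminus K$ is closed, there is a bounded open set $O\supseteq K$ with $\overline O\cap\Psi^{-1}(v)=K$. Let $x_\epsilon$ minimize
\[
G_\epsilon(x)=\epsilon\,x^Tx+\sum_{j=1}^s\bigl(q_j(x)+\epsilon\,x^T\Delta^jx-v_j\bigr)^2
\]
on $\overline O$. As $\epsilon\downarrow0$, the functions $G_\epsilon$ converge uniformly on $\overline O$ to $\|\Psi-v\|^2$. So every limit point of $x_\epsilon$ lies in $K$, and $x_\epsilon\in O$ for small $\epsilon$. The equation $\nabla G_\epsilon(x_\epsilon)=0$ reads
\[
M(\lambda,\epsilon)x_\epsilon=-l(\lambda),\qquad\text{where }\lambda_j=2\bigl(q_j(x_\epsilon)+\epsilon\,x_\epsilon^T\Delta^jx_\epsilon-v_j\bigr).
\]
A symmetric matrix has a nonsingular principal submatrix whose order is its rank. By the claim, for small $\epsilon$ there is a set $P$ with $|P|\le s$ and $M_{RR}$ nonsingular. Taking $u=1/\det M_{RR}$ and $y=(x_\epsilon)_P$ shows that $x_\epsilon$ is in the image of $X_P$. Since $\Gamma(\Psi)$ is closed, it contains the limit points of $x_\epsilon$.
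\end{proof}

For the problem of Theorem \ref{thm:main}, define
\begin{equation}\label{eq:Gamma}
\Gamma=\bigcup_{I\subseteq[k],\ |I|<2\ell}\Gamma(f,h,\Psi_I),\qquad \phi_\eta=f+\eta h\quad(\eta>0).
\end{equation}
The set $\Gamma$ is closed, and is described by $L^{O(w\ell)}$ polynomial maps in $O(w\ell)$ variables. All fibers of $(f,h,\Psi_I)$ are compact, because $h$ is coercive. The function $\phi_\eta$ is strictly convex and coercive. It has a minimizer on each nonempty closed set, unique if the set is convex. When $C\ne\emptyset$, we write $y_\eta$ for its minimizer on $C$.

Part (2) of the next lemma is the key step. Passing to a maximal active set is a standard device in real algebraic geometry, as in \cite[Chapter 13]{BPR}. Here convexity allows us to use it only where active sets are small.

\begin{lemma}\label{lem:key}
Let $\eta>0$.
\begin{enumerate}
\item If $|I|<\ell$ and $C_I\ne\emptyset$, then the minimizer of $\phi_\eta$ on $C_I$ lies in $\Gamma$.
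\item If $Z_\ell\ne\emptyset$ and $y_\eta\notin Z_\ell$, then some minimizer of $\phi_\eta$ on $Z_\ell$ lies in $\Gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The fiber of $(f,h,\Psi_I)$ through the minimizer consists of minimizers on $C_I$. It is therefore a single point, and Lemma \ref{lem:test} applies.

(2) Let $x^*$ minimize $\phi_\eta$ on $Z_\ell$. Choose $\ell$ inequalities that are active at $x^*$, and let $J$ be the set of their blocks. Let $x\neq x^*$ be a point of the segment from $y_\eta$ to $x^*$. Since $\phi_\eta(y_\eta)<\phi_\eta(x^*)$, convexity gives $x\in C$ and $\phi_\eta(x)<\phi_\eta(x^*)$. Consider
\[
S=\{z\in C:(f,h,\Psi_J)(z)=(f,h,\Psi_J)(x)\}.
\]
We will show that $S$ meets $\Gamma$.

The set $S$ contains $x$. It is disjoint from $Z_\ell$, because $\phi_\eta<\phi_\eta(x^*)$ on $S$. Choose $x'\in S$ with $\Act(x')$ maximal under inclusion, and let $I$ be the set of blocks that meet $\Act(x')$. Then $|I|<\ell$, so $|I\cup J|<2\ell$. Let $T$ be the fiber of $(f,h,\Psi_{I\cup J})$ through $x'$, and let $K=T\cap C$. This is a nonempty compact subset of $S$.

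Each $\sigma_j$ from a block in $I$ is constant on $T$. So these inequalities hold on all of $T$, and $\Act(z)\supseteq\Act(x')$ for every $z\in K$. By maximality, $\Act(z)=\Act(x')$. Hence the inequalities from blocks outside $I$ are strict on $K$, and they continue to hold near $K$. It follows that $K$ is relatively open in $T$. Lemma \ref{lem:test} gives a point $\hat x\in K\cap\Gamma\subseteq S\cap\Gamma$.

Now let $x$ tend to $x^*$ along the segment. The points $\hat x$ stay bounded, since $h(\hat x)=h(x)$. Any limit point lies in $C\cap\Gamma$ and has the same values of $f$, $h$, and $\Psi_J$ as $x^*$. The $\ell$ chosen inequalities are active there, so it minimizes $\phi_\eta$ on $Z_\ell$.
\end{proof}

\subsection{Optimization over test sets}
Although a test set lies in $\R^n$, computing with it requires only a few variables.

\begin{lemma}\label{lem:compute}
Let $\Gamma'$ be the union of the closures of the images of given polynomial maps $\R^\nu\to\R^n$ of degree $O(n)$ and total length $L^{O(\nu)}$. Let $S$ be a set $C_I$ with $I\subseteq[k]$, or a set $Z_\ell$ with $\min(\ell,N-\ell)\le\nu$. In time $L^{O(\nu)}$ one can compute a quantifier-free description of
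\[
E_S=\{(\tau,\rho)\in\R^2: f(x)\le\tau\text{ and }h(x)\le\rho\text{ for some }x\in S\cap\Gamma'\},
\]
and solve the problem of minimizing $f$ on $S\cap\Gamma'$. For fixed $\nu$, a minimizer, if there is one, can be computed exactly in polynomial time.
\end{lemma}

\begin{proof}
The set $Z_\ell$ is a union of $\binom N\ell\le N^\nu$ sets, each obtained from $C$ by adding $\ell$ inequalities $-\sigma_j\ge0$. Taking unions at the end, we may assume that $S=\{x:\pi(x)\ge0\text{ for }\pi\in\Pi\}$ with $\Pi\subseteq\{\pm\sigma_1,\dots,\pm\sigma_N\}$, and that there is just one map $X$. Let $W_\delta(\tau,\rho)$ be the closed set of $z\in\R^\nu$ with
\[
f(X(z))\le\tau+\delta,\qquad h(X(z))\le\rho+\delta,\qquad \pi(X(z))\ge-\delta\quad(\pi\in\Pi).
\]
Then
\begin{equation}\label{eq:formula}
(\tau,\rho)\in E_S\iff\forall\delta>0\ \exists z:\ z\in W_\delta(\tau,\rho).
\end{equation}
The forward implication holds by continuity. For the converse, the bound on $h$ keeps the points $X(z)$ bounded as $\delta\downarrow0$, and any limit point is a witness.

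Formula \eqref{eq:formula} has $\nu+3$ variables and $O(N)$ polynomials of degree $L^{O(1)}$. Theorem \ref{thm:qe} eliminates its quantifiers in time $L^{O(\nu)}$. The infimum of $f$ on $S\cap\Gamma'$, and whether it is attained, are read from the projection of $E_S$ to the $\tau$-axis.

Suppose that the infimum $\tau$ is attained, and let $\rho$ be least with $(\tau,\rho)\in E_S$. Let $z(\delta)$ be the lexicographically first point among those of least norm in $W_\delta(\tau,\rho)$. The curve $X(z(\delta))$, $0<\delta\le1$, is bounded and semialgebraic, so it converges as $\delta\downarrow0$. Its limit is a minimizer. For fixed $\nu$, each coordinate of this limit is defined by a formula of polynomial length in a bounded number of variables, and Theorem \ref{thm:qe} computes it.
\end{proof}

\subsection{The algorithm}
It remains to choose between (a) and (b) without solving the relaxation, and to let $\eta$ tend to zero.

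\begin{proof}[Proof of Theorem \ref{thm:main}]
We use the usual properties of Tikhonov regularization. If $S$ is nonempty and closed and $x_\eta$ minimizes $\phi_\eta$ on $S$, then
\begin{equation}\label{eq:tik}
f(x_\eta)\le f(x_\eta)+\eta h(x_\eta)\le f(x)+\eta h(x)\qquad\text{for all }x\in S.
\end{equation}
Hence $f(x_\eta)\to\inf_Sf$ as $\eta\downarrow0$. If $x$ minimizes $f$ on $S$, then \eqref{eq:tik} also gives $h(x_\eta)\le h(x)$. In that case $x_\eta$ is bounded, and each of its limit points has least $h$ among the minimizers of $f$ on $S$.

\smallskip\noindent\textbf{The test.}
Apply Lemma \ref{lem:compute}, with $\Gamma'=\Gamma$ from \eqref{eq:Gamma}, to $Z_\ell$, to $C$, and to every $C_I$ with $|I|<\ell$. For each such set $S$, put
\[
\mu_S(\eta)=\min_{S\cap\Gamma}\phi_\eta=\min\{\tau+\eta\rho:(\tau,\rho)\in E_S\},
\]
where the minimum over the empty set is $+\infty$. Check whether
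\begin{equation}\label{eq:test}
\text{there is $I$ with $|I|<\ell$ such that $\mu_C(\eta)=\mu_{C_I}(\eta)<\infty$ for all small $\eta>0$.}
\end{equation}
For each $I$ this is a sentence of length $L^{O(w\ell)}$ whose number of variables is an absolute constant. So the total time is $L^{O(w\ell)}$.

\smallskip\noindent\textbf{If the test succeeds.}
Then $C\neq\emptyset$. By Lemma \ref{lem:key}(1),
\[
\mu_{C_I}(\eta)=\min_{C_I}\phi_\eta\le\min_C\phi_\eta\le\mu_C(\eta).
\]
For small $\eta$ equality holds throughout, so $y_\eta\in\Gamma$. Suppose that $Z_\ell\ne\emptyset$. For small $\eta$, the set $\Gamma$ contains a minimizer $x_\eta$ of $\phi_\eta$ on $Z_\ell$: take $y_\eta$ if it lies in $Z_\ell$, and use Lemma \ref{lem:key}(2) otherwise. By \eqref{eq:tik} and the closedness of $\Gamma$, the infima of $f$ on $Z_\ell$ and on $Z_\ell\cap\Gamma$ are equal, and one is attained if and only if the other is. This is also true when $Z_\ell=\emptyset$. Lemma \ref{lem:compute} now gives (a) and the last assertion of the theorem.

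\smallskip\noindent\textbf{If the test fails.}
We report (b). This is correct if $C=\emptyset$, so assume $C\neq\emptyset$. The curve $\eta\mapsto y_\eta$ is semialgebraic, so $\Act(y_\eta)$ is one fixed set for all small $\eta$. Suppose that this set has fewer than $\ell$ elements, and let $I$ be the set of blocks that meet it. Near $y_\eta$, the sets $C$ and $C_I$ coincide. Thus $y_\eta$ is a local minimizer of $\phi_\eta$ on the convex set $C_I$, and hence the global one. Lemma \ref{lem:key}(1) gives $y_\eta\in\Gamma$. But then \eqref{eq:test} holds, a contradiction.

Therefore $y_\eta\in Z_\ell$ for all small $\eta$. Since $Z_\ell$ is closed, \eqref{eq:tik} with $S=C$ gives both statements in (b).
\end{proof}

\section{Rank-Constrained Hyperbolic Programming}\label{sec:hp}
Let $p$ be a homogeneous polynomial of degree $N$ that is hyperbolic in direction $e$. This means that $p(e)\ne0$ and that for each real $x$ all roots of $\lambda\mapsto p(x-\lambda e)$ are real. These roots are the eigenvalues of $x$, and $\rank(x)$ counts the nonzero ones with multiplicity. The set $\Lambda_+$ of points with nonnegative eigenvalues is a closed convex cone \cite{Gar}. In this section, we consider
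\begin{equation}\label{eq:hp}
\begin{split}
\underset{x\in\R^n}{\textrm{minimize}}\hspace{2mm} & f(x)\\
\textrm{subject to}\hspace{2mm} & Ax=b;\\
& x\in\Lambda_+;\\
& \rank(x)\le r.
\end{split}
\end{equation}

\subsection{HP rank reduction}
The relevant property of $p$ is the following.

\begin{definition}
A \emph{factorization of width $w$} is an expression $p=p_1\cdots p_k$ in which each $p_i$ is given as a polynomial in $w$ polynomials of degree at most two.
\end{definition}

The polynomials of LP and SOCP have factorizations of width one. Block diagonal SDP with blocks of order at most $m$ has width $m(m+1)/2$. The same width suffices for products of spectral norm cones of matrices $Y$ with $m$ rows and any number of columns, whose factors are $\det(t^2I-YY^T)$.

\begin{theorem}\label{thm:hp}
Let \eqref{eq:hp} be given with a factorization of width $w$ and with $0<r<N$. Let $h\ge0$ be a quadratic that is strictly convex on $\{x:Ax=b\}$. In time $L^{O(w\min(r,N-r))}$ one can do one of the following.
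\begin{enumerate}
\item[(a)] Solve \eqref{eq:hp}.
\item[(b)] Report, correctly, that \eqref{eq:hp} and its relaxation have the same infimum and that, if the relaxation has optimal solutions, the one with least $h$ has rank at most $r$.
\end{enumerate}
If $r\le N/2$, the outcome is always \textup{(a)}. In case \textup{(a)}, for fixed $w$ and $\min(r,N-r)$, an optimal solution, if there is one, can be computed exactly in polynomial time.
\end{theorem}

\begin{proof}
Each factor $p_i$ is homogeneous and hyperbolic in direction $e$, and the eigenvalues for $p$ are those of the factors taken together. Write
\[
p_i(e+tx)/p_i(e)=1+\sum_{j=1}^{\deg p_i}\sigma_{ij}(x)t^j.
\]
Then $\sigma_{ij}(x)$ is the $j$th elementary symmetric function of the eigenvalues of $x$ for $p_i$. These eigenvalues are nonnegative if and only if $\sigma_{ij}(x)\ge0$ for all $j$. In that case, $\sigma_{ij}(x)=0$ exactly when $j$ exceeds the rank of $x$ for $p_i$. So the $N$ inequalities $\sigma_{ij}\ge0$ define $\Lambda_+$, and
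\[
\rank(x)=N-|\Act(x)|\qquad\text{for }x\in\Lambda_+.
\]

If $q$ has degree at most two, the coefficients of $t$ and $t^2$ in $q(e+tx)$ are a linear and a quadratic form in $x$. Hence the $\sigma_{ij}$ form a convex system of width $2w$, with one block for each factor. It can be computed in polynomial time, since doubling the number of variables at most squares the number of monomials up to a given degree. We eliminate $Ax=b$ by a rational affine parametrization. Here and below, affine spaces with at most one point are handled directly.

\smallskip\noindent\textbf{High rank.}
If $r>N/2$, apply Theorem \ref{thm:main} with $\ell=N-r$.

\smallskip\noindent\textbf{Low rank.}
Let $r\le N/2$. The sum of the squares of the eigenvalues for $p_i$ is $\sigma_{i1}^2-2\sigma_{i2}$, with $\sigma_{i2}=0$ if $p_i$ is linear. This is a rational positive semidefinite quadratic form. So having rank zero for $p_i$ is a system of rational linear equations.

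A feasible point has nonzero rank for at most $r$ factors. For each $I\subseteq[k]$ with $|I|\le r$, restrict to the affine space on which all factors outside $I$ have rank zero. In this space, $Z_{N-r}$ is a union of fibers of $(f,h,\Psi_I)$. The fibers are compact, so each nonempty one meets $\Gamma(f,h,\Psi_I)$ by Lemma \ref{lem:test}. Lemma \ref{lem:compute}, with $\nu=O(wr)$, therefore solves the restricted problem. We take the best result over all $I$.
\end{proof}

\begin{corollary}\label{cor:socp}
Let \eqref{eq:socp} or \eqref{eq:qcqp} be given with $\kappa\ge1$, and let $x_0\in\mathbb{Q}^n$. In time $L^{O(\kappa)}$ one can either solve the problem, or establish that it has the same infimum as its relaxation and that the optimal solution of the relaxation nearest to $x_0$, if any, has rank at most $r$.

In particular, if $x_0$ is an optimal solution of the relaxation, then the rank-constrained problem is solved in time $L^{O(\kappa)}$. For fixed $\kappa$, an optimal solution, if there is one, is then found exactly in polynomial time.
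\end{corollary}

\begin{proof}
Take $h=\|x-x_0\|^2$. For \eqref{eq:socp}, add variables $u_i=A_ix+b_i$ and $t_i=c_i^Tx+d_i$, and apply Theorem \ref{thm:hp} to $p=\prod_i(t_i^2-\|u_i\|^2)$. The new variables are affine functions of $x$, so $h$ is strictly convex on the resulting affine space. For \eqref{eq:qcqp}, eliminate $Fx=g$ and apply Theorem \ref{thm:main} with one inequality in each block and $\ell=\kappa$. If $x_0$ is optimal for the relaxation, then outcome (b) says that $x_0$ is optimal for the rank-constrained problem.
\end{proof}

\subsection{Complexity of rank-constrained SOCP and QCQP}
We now show that the exponent in Corollary \ref{cor:socp} has the right order.

\begin{theorem}\label{thm:eth}
Assume ETH. There are constants $\alpha>0$ and $\kappa_0$ such that, for each fixed pair $(k,r)$ with $\kappa\ge\kappa_0$, feasibility of \eqref{eq:socp} cannot be decided in time $O(L^{\alpha\kappa})$. The same holds for \eqref{eq:qcqp}. Both statements remain true if the origin is feasible for the relaxation.
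\end{theorem}

The reduction passes through the problem $\mathrm{HQ}$: given rational quadratic forms, decide whether they have a common nonzero real zero. We also use that a rational positive definite matrix can be written as $B^TB$, with $B$ rational and rectangular, in polynomial time. Indeed, symmetric Gaussian elimination reduces this to writing a positive rational $a/b=ab/b^2$ as a short sum of rational squares. The binary expansion of $ab$ does so, because each power of two is a square or twice a square.

\begin{lemma}\label{lem:hq}
An instance of $\mathrm{HQ}$ with fewer than $\kappa$ forms reduces, in time polynomial in its length and in $k$, to feasibility of \eqref{eq:socp} with parameters $(k,r)$. The same holds for \eqref{eq:qcqp}. In both cases the origin is feasible for the relaxation.
\end{lemma}

\begin{proof}
Let the forms be $q_1,\dots,q_{s-1}$, so that $s\le\kappa\le k$. Consider
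\begin{equation}\label{eq:ell}
x^Tx+\theta\sum_{i=1}^{s-1}j^{\,i}q_i(x)\le1,\qquad j=1,\dots,k,
\end{equation}
where $\theta>0$ is a rational of polynomial length, small enough that every left side is positive definite. A common zero of norm one makes all $k$ constraints active. Conversely, suppose that $s$ of them are active at $x$. The difference of the two sides is a polynomial in $j$ of degree less than $s$ with $s$ roots. So its coefficients vanish, and $x$ is a common zero of norm one. This settles \eqref{eq:qcqp}.

For \eqref{eq:socp}, keep the first $s$ constraints in \eqref{eq:ell} and write them as $\|B_jx\|\le1$. They contribute at least $s$ to the rank, with equality exactly when all are active. The constant constraints $\|0\|\le0$, $\|1\|\le1$, and $\|0\|\le1$ contribute $0$, $1$, and $2$. Since $s\le\min(r,2k-r)$, we have $0\le r-s\le2(k-s)$. So we can add $k-s$ constant constraints that contribute exactly $r-s$.
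\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eth}]
By the sparsification lemma \cite{IPZ} and the textbook reduction from 3-SAT, ETH gives a constant $\gamma>0$ such that Subset Sum with $m$ integers of $O(m)$ bits has no $O(2^{\gamma m})$ algorithm. Let $T$ be the target of such an instance. We use the familiar passage to a sum over a few long lists; compare \cite{PW}.

Let $\kappa\ge7$ and $t=\lfloor(\kappa-2)/3\rfloor$, so that $t\ge\kappa/7$. Split the integers into $t$ groups of size at most $\lceil m/t\rceil$, and let $\Sigma_i$ be the set of subset sums of group $i$. In variables $x_0$, $u_i$, and $x_{ia}$ for $a\in\Sigma_i$, impose
\[
\sum_{a}x_{ia}^2=x_0^2,\qquad \sum_a a\,x_{ia}^2=u_ix_0,\qquad \sum_a a^2x_{ia}^2=u_i^2\qquad(i=1,\dots,t),
\]
together with $x_0\sum_iu_i=Tx_0^2$. These are $3t+1<\kappa$ homogeneous quadratic equations.

If $x_0=0$, then all variables vanish. So a nonzero solution can be scaled to have $x_0=1$. Then $(x_{ia}^2)_a$ is a probability distribution on $\Sigma_i$ with mean $u_i$ and variance zero. Thus $u_i\in\Sigma_i$ and $\sum_iu_i=T$. Conversely, any such numbers $u_i$ give a nonzero solution.

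Apply Lemma \ref{lem:hq}. For fixed $(k,r)$, the time and output length of the whole reduction are $O(2^{\gamma'm/t})$, where $\gamma'$ is an absolute constant. An $O(L^{\alpha\kappa})$ algorithm would solve Subset Sum in time $O(2^{7\gamma'm/\kappa}+2^{7\alpha\gamma'm})$. This is impossible for $\alpha=\gamma/(7\gamma')$ and $\kappa\ge\kappa_0=\max(7,1/\alpha)$.
\end{proof}

To separate the cost of the rank constraint from that of the relaxation, we state the classification for inputs that come with a feasible point. Recall that $\exists\R\supseteq\mathrm{NP}$ is the class of problems that reduce in polynomial time to the existential theory of the reals.

\begin{corollary}\label{cor:phase}
Let $r(k)$ be computable in time polynomial in $k$, and let $\kappa(k)$ be given by \eqref{eq:kappa}. Consider the following problem: given an SOCP with $k$ cones and a rational feasible point, decide whether some feasible point has rank at most $r(k)$.
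\begin{enumerate}
\item If $\kappa(k)$ is bounded, the problem is in $\mathrm P$.
\item If $\kappa(k)$ is unbounded, then under ETH it is not in $\mathrm P$.
\item If $\kappa(k)\le k^{o(1)}$, then under ETH it is not NP-hard.
\item If $\kappa(k)\ge k^\epsilon$ for some $\epsilon>0$ and all large $k$, it is $\exists\R$-complete.
\end{enumerate}
The same statements hold for QCQP with $k$ quadratic constraints.
\end{corollary}

\begin{proof}
When $\kappa=0$, the problem is trivial or is a linear system. Otherwise, Corollary \ref{cor:socp} with zero objective decides it in time $L^{O(\kappa)}$. This proves (1). It also proves (3), since the time is then $2^{L^{o(1)}}$. Part (2) follows from Theorem \ref{thm:eth}.

For (4), the condition $|\Act(x)|\ge\ell$ is expressed by the equations $\xi_j^2=\xi_j$, $\xi_j\sigma_j(x)=0$, and $\sum_j\xi_j=\ell$. So the problem is in $\exists\R$. It is $\exists\R$-complete to decide whether polynomials of degree at most two have a common zero in the unit ball \cite[Lemma 3.9]{Sch}. Homogenizing them with a variable $x_0$ and adding the form $\|x\|^2+u^2-x_0^2$ reduces this to $\mathrm{HQ}$. Given $s-1$ forms, choose $k=O(s^{1/\epsilon})$ with $\kappa(k)\ge s$, and apply Lemma \ref{lem:hq}.
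\end{proof}

\subsection{Complexity with a cubic factor}
Theorem \ref{thm:hp} covers all products of linear and quadratic factors. Degree two is the limit.

\begin{theorem}\label{thm:cubic}
Fix $r\ge1$ and $N\ge r+2$. Feasibility of \eqref{eq:hp} is $\exists\R$-hard for hyperbolic polynomials of degree $N$ that are products of one cubic and $N-3$ linear forms, even if a rational feasible point of the relaxation is given.
\end{theorem}

\begin{proof}
First let $r=1$ and $N=3$. Take an instance of $\mathrm{HQ}$ and write its forms as $q_i(v)=a_i^T(v\otimes v)$. Choose a rational $\theta>0$ for which $I-\theta\sum_ia_ia_i^T$ is positive definite, and write this matrix as $B^TB$. Then
\[
\|B(v\otimes v)\|^2=\|v\|^4-\theta\sum_iq_i(v)^2.
\]
With new variables $t$ and $y$, put $Y=\|y\|^2$, $V=\|v\|^2$, $\omega=y^TB(v\otimes v)$, and
\[
p(t,y,v)=t^3-(Y+V)t+\omega.
\]
The Cauchy--Schwarz inequality and the identity $4(Y+V)^3-27YV^2=(2Y-V)^2(Y+4V)$ give
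\begin{equation}\label{eq:disc}
27\omega^2\le27Y\|B(v\otimes v)\|^2\le27YV^2\le4(Y+V)^3.
\end{equation}
So the discriminant of $p$ in $t$ is nonnegative, and $p$ is hyperbolic in direction $e=(1,0,0)$.

Impose the single linear constraint $t=1$, which $e$ satisfies. The eigenvalues then sum to $3$. A point is thus feasible and of rank at most one if and only if its eigenvalues are $0,0,3$. This says that $u^3-(Y+V)u+\omega=(u-1)^2(u+2)$, that is,
\[
Y+V=3,\qquad\omega=2.
\]
These equations force $y\ne0$, $v\ne0$, and equality throughout \eqref{eq:disc}. So $v$ is a common nonzero zero of the $q_i$. Conversely, scale a common nonzero zero $v$ so that $V=2$, and take $y=B(v\otimes v)/2$. Then $Y=1$ and $\omega=2$.

For general $r$ and $N$, multiply $p$ by $N-3$ new variables and extend $e$ by ones. Fix $r-1$ of the new variables to $1$ and the other $N-r-2$ to $0$. This adds $r-1$ to the rank.
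\end{proof}

\section{Topology of Rank-Constrained Feasible Sets}
In this section, we show that the feasible set in the high-rank range is topologically simple in low dimensions. Let $\beta_i$ denote the $i$th Betti number over $\mathbb{Z}_2$.

\begin{theorem}\label{thm:betti}
Let $\ell\ge1$, and let $Z$ be the feasible set of \eqref{eq:socp} with $r=2k-\ell$, or of \eqref{eq:qcqp} with $r=2k+1-\ell$. Then for every $i\ge0$,
\[
\beta_i(Z)\le(2k+1)^{\ell+i}\,(n+1)^{O(\ell+i)}.
\]
In particular, for fixed $\ell$, the number of connected components of $Z$ is polynomial in $n$ and $k$.
\end{theorem}

We use two published bounds. Barvinok \cite{Bar97} proved that the Betti numbers of a subset of $\R^n$ defined by $s$ weak quadratic inequalities sum to at most $(n+1)^{O(s)}$. For compact semialgebraic sets $W_j$, the Mayer--Vietoris inequality \cite{Bas} states that
\begin{equation}\label{eq:mv}
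\beta_i\Bigl(\bigcup_jW_j\Bigr)\le\sum_{1\le|J|\le i+1}\beta_{i+1-|J|}\Bigl(\bigcap_{j\in J}W_j\Bigr).
\end{equation}

\begin{proof}
Eliminate the linear equations. Then $Z=Z_\ell$ for a convex system of $N\le2k$ inequalities of degree at most two. For a cone $\|u\|\le t$ these are $t\ge0$ and $t^2-\|u\|^2\ge0$. For a large closed ball $\mathbb{B}$, the set $Z\cap\mathbb{B}$ is homotopy equivalent to $Z$, by Hardt's triviality theorem \cite{BPR}. From now on we intersect all sets with $\mathbb{B}$.

Write $\beta_c^i$ for the dimension of the $i$th cohomology group with compact supports. For compact semialgebraic sets $W\subseteq V$, the long exact sequence of the pair gives
\begin{align}
\beta_i(W)&\le\beta_i(V)+\beta_c^{i+1}(V\setminus W),\label{eq:pair1}\\
\beta_c^{i+1}(V\setminus W)&\le\beta_i(W)+\beta_{i+1}(V).\label{eq:pair2}
\end{align}
For $P\subseteq[N]$, let $S_P=\{x\in C:\Act(x)=P\}$. The difference $Z_j\setminus Z_{j+1}$ is the finite disjoint union of its relatively closed subsets $S_P$ with $|P|=j$. Since $Z_0=C$ is convex, applying \eqref{eq:pair1} along $Z_0\supseteq\dots\supseteq Z_\ell$ yields
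\[
\beta_i(Z_\ell)\le1+\sum_{|P|<\ell}\beta_c^{i+1}(S_P).
\]
Next, $S_P=V_P\setminus W_P$, where
\[
V_P=\{x\in\mathbb{B}:\sigma_j(x)=0\text{ for }j\in P\},\qquad W_P=\bigcup_{j\notin P}\{x\in V_P:\sigma_j(x)\le0\}.
\]
By \eqref{eq:pair2} and \eqref{eq:mv}, $\beta_c^{i+1}(S_P)$ is bounded by a sum of at most $(N+1)^{i+1}$ Betti numbers of sets defined by at most $2\ell+i$ weak quadratic inequalities. There are at most $(N+1)^{\ell-1}$ choices of $P$. Barvinok's bound completes the proof.
\end{proof}

There is no such bound for prescribed active constraints, and no polynomial bound that is uniform in $i$.

\begin{example}
Let $n\ge3$, and define $C$ by $-1\le x_j\le1$ for all $j$ and $\|x\|^2\le n-\frac12$. If the last constraint is active, then $x_j^2\ge\frac12$ for all $j$. Each orthant contains a feasible point at which only this constraint is active. So the feasible points at which it is active form at least $2^n$ components, and so does $\partial C\setminus Z_2$. Since $\partial C$ is an $(n-1)$-sphere, Alexander duality gives $\beta_{n-2}(Z_2)\ge2^n-1$.
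\end{example}

\section{Conclusion}
We have determined how the complexity of rank-constrained SOCP and QCQP depends on the rank bound. Beyond solving the relaxation, the rank constraint costs $L^{O(\kappa)}$ time, and under ETH the exponent cannot be improved by more than a constant factor. Here $\kappa$ is the distance from the rank bound to the nearer end of its range for SOCP, and to the upper end for QCQP.

For general HP, the algorithm applies to factorizations of bounded width, and in particular to all products of linear and quadratic factors. A single cubic factor already makes the problem $\exists\R$-hard.

\begin{thebibliography}{99}

\bibitem{Bar93} A.~I. Barvinok. Feasibility testing for systems of real quadratic equations. \emph{Discrete Comput. Geom.}, 10:1--13, 1993.

\bibitem{Bar95} A.~I. Barvinok. Problems of distance geometry and convex properties of quadratic maps. \emph{Discrete Comput. Geom.}, 13:189--202, 1995.

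\bibitem{Bar97} A.~I. Barvinok. On the Betti numbers of semialgebraic sets defined by few quadratic inequalities. \emph{Math. Z.}, 225:231--244, 1997.

\bibitem{Bas} S.~Basu. Different bounds on the different Betti numbers of semi-algebraic sets. \emph{Discrete Comput. Geom.}, 30:65--85, 2003.

\bibitem{BPR} S.~Basu, R.~Pollack, and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}. Springer, second edition, 2006.

\bibitem{BCP} D.~Bertsimas, R.~Cory-Wright, and J.~Pauphilet. Mixed-projection conic optimization: a new paradigm for modeling rank constraints. arXiv:2009.10395, 2020.

\bibitem{Bie} D.~Bienstock. A note on polynomial solvability of the CDT problem. \emph{SIAM J. Optim.}, 26:488--498, 2016.

\bibitem{BM} D.~Bienstock and A.~Michalka. Polynomial solvability of variants of the trust-region subproblem. In \emph{Proc. ACM--SIAM SODA}, pages 380--390, 2014.

\bibitem{BDJ} M.~Bl\"aser, S.~Dutta, and G.~Jindal. Problems from optimization and computational algebra equivalent to Hilbert's Nullstellensatz. arXiv:2510.19704, 2025.

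\bibitem{DL} Z.~Dai and L.-H. Lim. Rank-constrained hyperbolic programming. arXiv:2207.11299, 2022.

\bibitem{Gar} L.~G\aa rding. An inequality for hyperbolic polynomials. \emph{J. Math. Mech.}, 8:957--965, 1959.

\bibitem{GP} D.~Grigoriev and D.~V. Pasechnik. Polynomial-time computing over quadratic maps I: sampling in real algebraic sets. \emph{Comput. Complexity}, 14:20--52, 2005.

\bibitem{IPZ} R.~Impagliazzo, R.~Paturi, and F.~Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.}, 63:512--530, 2001.

\bibitem{IL} M.~Ito and B.~F. Louren\c{c}o. Eigenvalue programming beyond matrices. arXiv:2311.04637, 2023.

\bibitem{Pat} G.~Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. \emph{Math. Oper. Res.}, 23:339--358, 1998.

\bibitem{PW} M.~P\u{a}tra\c{s}cu and R.~Williams. On the possibility of faster SAT algorithms. In \emph{Proc. ACM--SIAM SODA}, pages 1065--1075, 2010.

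\bibitem{Ren} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, I--III. \emph{J. Symbolic Comput.}, 13:255--352, 1992.

\bibitem{Sau} J.~Saunderson. Certifying polynomial nonnegativity via hyperbolic optimization. \emph{SIAM J. Appl. Algebra Geom.}, 3:661--690, 2019.

\bibitem{Sch} M.~Schaefer. Realizability of graphs and linkages. In J.~Pach, editor, \emph{Thirty Essays on Geometric Graph Theory}, pages 461--482. Springer, 2013.

\end{thebibliography}

\end{document}
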